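\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\var}{\operatorname{var}}
\newcommand{\vc}{v^{\mathrm{coin}}}
\newcommand{\vb}{v^{\mathrm{blind}}}

\title{Efficiency Bounds for Experiments on Dependent Units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study experiments in which treatment may depend on covariates and past outcomes in any way, and in which the units need not be independent or even random. We find the exact asymptotic minimax risk for the average treatment effect over all designs and all estimators. It depends only on the limiting frequencies of patterns in the sequence of units, and a single design attains it for all sequences. For iid units we recover the bound of \citet{armstrong}, which is attained by independent assignment. Under dependence, independent assignment can be inefficient at first order. When the treatment effect is a function of covariates, we give a necessary and sufficient condition for this. With Gaussian outcomes, the risk under independent assignment is governed by the harmonic mean of the spectrum, and the risk of the best design by its minimum. The gain from design is at most a factor of $m+1$ for Markov chains of order $m$. In general it is unbounded, as is the further gain from using outcomes as they arrive.
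\end{abstract}

\section{Introduction}

Many experiments are run on units that come in a natural order: visitors to a website, patients at a clinic, plots along a strip of land. Neighbors in this order often share shocks that no covariate records. Experimenters have long responded by balancing treatment along the order, a practice defended by \citet{student} against the advocates of randomization.

The efficiency theory for experiments leaves this situation out. \citet{armstrong} considers every design that uses covariates and past outcomes, and shows that none improves on the \citet{hahn} bound for the average treatment effect (ATE) at the best propensity score. Independent assignment with a good estimator is therefore as precise, to first order, as any stratified or adaptive scheme. His proof uses iid sampling of units. Does the conclusion hold without it? If not, what replaces the bound, and what design attains it?

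This paper answers these questions for the same class of designs, with no sampling assumption. We allow any sequence of potential outcomes with bounded empirical fourth moments. Its limiting pattern frequencies define a stationary law $P$, and we show that the minimax risk is a number $v(P)$. One design and estimator attain $v(P)$ for every $P$ at once. We then characterize when independent assignment attains the bound, for treatment effects that are functions of covariates. For Gaussian outcomes it does so only under white noise.

The iid argument rests on a submodel in which all designs are equally informative. Under dependence, the least favorable submodel need not have this property. We instead treat a long block of units as a single unit, whose ``treatment'' is an entire adaptive experiment. Convex duality supplies a least favorable direction for the block, and a Bayesian argument shows that neither bias nor adaptation across blocks helps. The bound is attained by learning which block experiment to run.

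Recent work has refined the iid theory. \citet{lsz} give a finite sample bound for unbiased estimators, \citet{ls} describe efficiency through the average propensity score, and \citet{cytrynbaum} studies how quickly covariate balance can approach the bound. For fixed potential outcomes, \citet{sudijono} and \citet{hull} study the worst case over all bounded outcomes, which gives no credit for structure in the sequence. \citet{dai} compete with the best independent design, which by our results need not be the efficient benchmark. An older literature optimizes fixed designs in linear models with autoregressive errors \citep{williams,kiefer}. The optimality of alternation in Section~\ref{sec:informal} is classical within that framework, and our Gaussian formula extends its optimization over treatment sequences to all adaptive designs and all estimators. We know of no earlier bound over this class for general dependent units.

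Several ideas are borrowed. Averaging a randomization variance over a model is the criterion of \citet{godambe}, and our duality step is in the spirit of \citet{elfving}. Describing an individual sequence by its block frequencies follows \citet{ziv}. We also use the integration by parts behind the van Trees inequality \citep{gill}, the bandit algorithm of \citet{auer}, and neighbor and leave-one-out adjustment \citep{bartlett,wu}.

Section~\ref{sec:informal} illustrates the results. Section~\ref{sec:main} gives the setup and the general bound. Section~\ref{sec:when} determines when independent assignment is efficient, and Section~\ref{sec:apps} computes the gain in particular cases. Section~\ref{sec:achieve} constructs the efficient design, and Section~\ref{sec:practice} discusses limitations. The appendix contains the proofs.

\section{Informal Description of Results in a Simple Case}\label{sec:informal}

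Suppose there are no covariates, the treatment effect is constant, and untreated outcomes form a stationary Gaussian process with spectral density $f$. The experimenter knows none of this. Both arms have the same variance, so the iid theory recommends tossing a fair coin for each unit.

The table shows $n$ times the asymptotic mean squared error. The last column is for a first order autoregression with variance one and autocorrelation $1/2$.
\begin{center}
\begin{tabular}{lll}
\hline
Procedure & General $f$ & Example\\
\hline
Coin flips, difference in means & $4\times$ arithmetic mean of $f$ & $4$\\
Coin flips, adjusting for past outcomes & $4\times$ geometric mean of $f$ & $3$\\
Coin flips, best estimator & $4\times$ harmonic mean of $f$ & $12/5$\\
Best design and estimator & $4\min f$ to $(\pi^2/2)\min f$ & $4/3$\\
\hline
\end{tabular}
\end{center}
The first two rows are elementary, and the last two follow from Theorems~\ref{thm:main} and~\ref{thm:gauss}. In the example, coin flipping needs $80\%$ more units than the best design, however the data are analyzed. Matching adjacent units in pairs and taking the difference in means gives $2$. The bound is approached by alternating treatment over long blocks, with a fresh coin deciding how each block starts.

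The reason is that coin flips spread the treatment contrast evenly over frequencies. An estimator can downweight the noisy frequencies, but only the design can move the contrast to the quiet ones. For iid units $f$ is flat, and the four rows agree.

\section{Setup and Main Results}\label{sec:main}

\subsection{Units and Designs}

Unit $t$ is a triple $z_t=(x_t,y_t(0),y_t(1))$ in $\mathcal Z=[0,1]^p\times\mathbb R^2$. We call $z=(z_1,\ldots,z_n)$ a \emph{table}, and write
\[
T(z)=\sum_{t=1}^n[y_t(1)-y_t(0)],\qquad \tau(z)=\frac{T(z)}{n},\qquad m_4(z)=\frac1n\sum_{t=1}^n[y_t(0)^4+y_t(1)^4].
\]
Thus $\tau(z)$ is the ATE of the units in the experiment.

A \emph{design} chooses $W_t\in\{0,1\}$ as a measurable function of $x_1,\ldots,x_n$, the past outcomes $Y_1,\ldots,Y_{t-1}$, and a random variable $U$ independent of the table. It then observes $Y_t=y_t(W_t)$. This is the class in \citet{armstrong}. The \emph{data} are the covariates, the observed outcomes and $U$, and an estimator is any measurable function of them. We write $V_t=2W_t-1$. A design is \emph{blind} if it does not use outcomes. \emph{Coin flipping} is the design in which the $W_t$ are independent fair coins.

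Let $Q_n$ be a probability law on tables of length $n$; a fixed table corresponds to a point mass. Draw a table from $Q_n$, extend it periodically, and shift it by a uniformly distributed amount. This gives a stationary law $\bar Q_n$ on $\mathcal Z^{\mathbb Z}$, which records how often each pattern occurs. Let $\mathcal P$ be the set of stationary laws on $\mathcal Z^{\mathbb Z}$ whose outcomes have finite fourth moments. For $P\in\mathcal P$, write $Q_n\to P$ if the finite dimensional distributions of $\bar Q_n$ converge weakly to those of $P$ and $E_{Q_n}m_4$ is bounded.

\begin{remark}
Convergence is a way of labeling sequences and excludes almost nothing. By tightness, whenever $E_{Q_n}m_4$ is bounded, every subsequence has a further subsequence that converges to some $P\in\mathcal P$. No mixing or ergodicity is assumed.
\end{remark}

\subsection{Block Rules}

A \emph{block rule} of length $L$ is a design on $L$ units together with a statistic $\xi$ of its data such that
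\begin{itemize}
\item[a.)] $E[\xi\mid z]=T(z)$ for every $z\in\mathcal Z^L$;
\item[b.)] $r(z)=\var(\xi\mid z)$ is continuous, and $|\xi|\le C(1+\|y\|)$ for some $C$, where $y$ is the vector of potential outcomes.
\end{itemize}
Coin flipping with $\xi=2\sum_tV_tY_t$ is an example. Let $D_L(P)$ be the infimum of $E_P\,r(z_1,\ldots,z_L)$ over block rules of length $L$. Running two rules on adjacent blocks with independent randomization shows that $D_{L+L'}\le D_L+D_{L'}$. We may therefore define
\[
v(P)=\lim_{L\to\infty}\frac{D_L(P)}{L}=\inf_L\frac{D_L(P)}{L}.
\]
Define $\vb(P)$ and $\vc(P)$ in the same way, using only blind designs or only coin flipping. Then $v\le\vb\le\vc$.

\subsection{The Efficiency Bound}

Block rules are unbiased, have bounded memory, and may be tailored to $P$. The main theorem shows that the first two properties cost nothing and that the third is not needed.

\begin{theorem}\label{thm:main}
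\begin{itemize}
\item[i.)] For every $P\in\mathcal P$ and every sequence of designs and estimators $\hat\tau_n$, there are fixed tables $z^{(n)}\to P$ such that
\[
\liminf_{n\to\infty}\ nE\big[(\hat\tau_n-\tau)^2\mid z^{(n)}\big]\ge v(P).
\]
\item[ii.)] There is one sequence of designs and estimators $\hat\tau_n^*$, unbiased for $\tau(z)$ at every table, such that for every $P\in\mathcal P$ and every $Q_n\to P$,
\[
\limsup_{n\to\infty}\ nE_{Q_n}(\hat\tau_n^*-\tau)^2\le v(P).
\]
\end{itemize}
Both parts hold with $\vc$ in place of $v$ when the design is coin flipping. Part (i) holds with $\vb$ for blind designs.
\end{theorem}

Part (i) is a local minimax bound, in which tables are close when their pattern frequencies are close. It covers biased estimators, and procedures chosen with knowledge of $P$. For the population ATE $E_{Q_n}\tau$, the variance of $\tau$ itself must be added.

\begin{corollary}\label{cor:pop}
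Suppose $L^{-1}\var_PT(z_1,\ldots,z_L)\to\Omega<\infty$, and consider sequences $Q_n\to P$ with $n\var_{Q_n}\tau\to\Omega$. Every sequence of designs and estimators satisfies
\[
\liminf_{n\to\infty}\ nE_{Q_n}(\hat\tau_n-E_{Q_n}\tau)^2\ge v(P)+\Omega
\]
along some such sequence. The risk of $\hat\tau_n^*$, scaled in the same way, has limit superior at most $v(P)+\Omega$ along all of them.
\end{corollary}

\section{When Is Independent Assignment Efficient?}\label{sec:when}

Under $P$ we write the units as $(X_t,Y_t(0),Y_t(1))$, and let $X$ denote the whole covariate process.

\subsection{Conditionally Independent Units}

We first check that the bound reduces to the known one.

\begin{theorem}\label{thm:iid}
Suppose that, given $X$, the pairs $(Y_t(0),Y_t(1))$ are independent, each with a law that depends only on $X_t$. Let $\sigma_w^2=\var(Y_0(w)\mid X_0)$. Then
\[
v(P)=D_1(P)=E\big[(\sigma_0+\sigma_1)^2-\var(Y_0(1)-Y_0(0)\mid X_0)\big].
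\]
\end{theorem}

Rules of length one assign treatment independently. If the units are iid, then $\Omega=\var(Y_0(1)-Y_0(0))$, so that
\[
v(P)+\Omega=\var\big(E[Y_0(1)-Y_0(0)\mid X_0]\big)+E(\sigma_0+\sigma_1)^2.
\]
This is the \citet{hahn} bound at the Neyman allocation, as in \citet{armstrong}.

\subsection{Arbitrary Dependence}

We now allow any dependence, and restrict the treatment effect instead.

\begin{assumption}\label{ass:effect}
Under $P$, $Y_t(1)-Y_t(0)=c(X_t)$ for a continuous function $c$.
\end{assumption}

The assumption specifies where the bound is evaluated. The experimenter does not know that it holds, and the tables in Theorem~\ref{thm:main} need not satisfy it. It includes the case of no effect. It also makes the Neyman allocation equal to $1/2$, so the iid theory recommends coin flipping.

Write $\varepsilon_t=Y_t(0)$, and let $\mathcal H_t$ be the sigma algebra generated by $X$ and $\{\varepsilon_i:i\ne t\}$. Define the interpolation error and its variance by
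\[
s_t=\varepsilon_t-E[\varepsilon_t\mid\mathcal H_t],\qquad \kappa=Es_0^2.
\]
The following inequality drives the remaining lower bounds.

\begin{lemma}\label{lem:info}
Suppose Assumption~\ref{ass:effect} holds. Let $g_1,\ldots,g_L$ be square integrable functions of the process with $E[g_t\mid\mathcal H_t]=0$. Then every block rule of length $L$ satisfies
\[
E(\xi-T)^2\cdot E\Big(\sum_{t=1}^LV_tg_t\Big)^2\ \ge\ 4\Big(\sum_{t=1}^LE\varepsilon_tg_t\Big)^2.
\]
\end{lemma}

With $g_t=s_t$, the second factor on the left plays the role of Fisher information. For independent units it equals $L\kappa$ under every design. Otherwise a design may be able to raise it, by lining up the signs $V_t$ with the correlations among the $s_t$. The next theorem shows that every such opportunity can be turned into a strict gain.

\begin{theorem}\label{thm:iff}
Suppose Assumption~\ref{ass:effect} holds.
\begin{itemize}
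\item[i.)] $\vc(P)=4\kappa$.
\item[ii.)] $v(P)=\vc(P)$ if and only if
\begin{equation}\label{eq:iff}
E\big[s_0s_j\mid X,\{\varepsilon_i:i<j\}\big]=0\quad\text{almost surely, for every }j\ge1.
\end{equation}
\item[iii.)] If $s_0$ is a function of $X$ and $\varepsilon_{-m},\ldots,\varepsilon_m$, then $v(P)\ge\vc(P)/(m+1)$. In particular, this holds if $\varepsilon$ is a Markov chain of order $m$ given $X$.
\end{itemize}
\end{theorem}

Section~\ref{sec:gauss} shows that the factor $m+1$ is sharp for each $m$.

\begin{remark}
For a block rule, $E(\xi-T)^2=E\xi^2-ET^2$, and $E\xi^2$ depends only on the law of the data. The results therefore extend to idiosyncratic effects. Suppose $Y_t(w)=c(X_t)w+e_t+\eta_t(w)$, where the pairs $(\eta_t(0),\eta_t(1))$ are iid, have equal marginals, and are independent of $(X,e)$. Then each bound is obtained by setting $\varepsilon_t=e_t+\eta_t(0)$ and subtracting $\var(\eta_t(1)-\eta_t(0))$.
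\end{remark}

\section{Applications}\label{sec:apps}

\subsection{Gaussian Outcomes}\label{sec:gauss}

Normalize spectral densities so that the autocovariance at lag $j$ is $\int_{-\pi}^{\pi}e^{ij\omega}f(\omega)\,d\omega/2\pi$. Let $\mathcal N$ be the set of probability measures $\nu$ on the circle such that $EV_0V_j=\int e^{ij\omega}d\nu$ for all $j$, for some stationary process $V$ with values in $\{-1,1\}$.

\begin{theorem}\label{thm:gauss}
Suppose there are no covariates, Assumption~\ref{ass:effect} holds, and $\varepsilon$ is Gaussian with a continuous, positive spectral density $f$. Then
\[
\vc(P)=4\Big(\int\frac{d\omega}{2\pi f(\omega)}\Big)^{-1},\qquad
v(P)=\vb(P)=4\Big(\sup_{\nu\in\mathcal N}\int\frac{d\nu}{f}\Big)^{-1}.
\]
Moreover, $4\min f\le v(P)\le(\pi^2/2)\min f$, with equality on the left if the minimum is attained at $0$ or $\pi$. We have $v(P)<\vc(P)$ unless $f$ is constant.
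\end{theorem}

The quantity $\min f$ is the variance of the largest white noise that can be split off from $\varepsilon$. Up to a factor of $\pi^2/8<1.24$, the best design does as well as if everything else were an observed covariate. The upper bounds on $v(P)$ use only second moments, so they hold without normality.

For $0<\theta<1$, the moving average with $f=|1+\theta e^{i\omega}|^2$ has $\vc/v=(1+\theta)/(1-\theta)$. The gain is thus unbounded even when only adjacent units are dependent. The autoregression with $1/f=|\sum_{k=0}^m(-\theta)^ke^{ik\omega}|^2$ is Markov of order $m$ and has
\[
\frac{\vc}{v}=\frac{(\sum_{k=0}^m\theta^k)^2}{\sum_{k=0}^m\theta^{2k}}\to m+1\quad\text{as }\theta\to1.
\]

\subsection{Binary Outcomes}

Let the effect be zero, and let $\varepsilon$ be the symmetric Markov chain on $\{-1,1\}$ with autocorrelation $\rho\in(0,1)$. Then $s_t=\varepsilon_t-b(\varepsilon_{t-1}+\varepsilon_{t+1})$ with $b=\rho/(1+\rho^2)$, and $\kappa=(1-\rho^2)/(1+\rho^2)$. Take $g_t=s_t$ in Lemma~\ref{lem:info}. Conditioning on $U$ and $\mathcal H_{t'}$ shows that $E[V_tV_{t'}s_ts_{t'}]$ vanishes for $t'>t+1$, and equals $-bE[V_tV_{t'}s_{t'}^2]\le b\kappa$ for $t'=t+1$. Hence $v(P)\ge4\kappa/(1+2b)$. Alternation with a random start and $\xi=2\sum_tV_tY_t$ attains this value as $L\to\infty$, so
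\[
v(P)=4\,\frac{1-\rho}{1+\rho}.
\]

\subsection{The Value of Feedback}

In the examples so far, an experimenter who knows $P$ has no use for past outcomes when assigning treatment. This is not true in general.

\begin{proposition}\label{prop:feedback}
For each $m\ge1$ there is a $P\in\mathcal P$ with no treatment effect such that $\vb(P)\ge1$ and $v(P)\le4/m$.
\end{proposition}

The gain here does not come from learning a propensity score, since each unit is treated with probability $1/2$. Early outcomes reveal which later units will have offsetting shocks.

\section{Achieving the Bound}\label{sec:achieve}

For each $L$, the functions $r/(1+\|y\|^3)$ associated with block rules lie in the space of continuous functions on $\mathcal Z^L$ that vanish at infinity. This space is separable in the supremum norm. We can therefore fix a list of block rules, with lengths $L_j$ and variance functions $r_j$, such that
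\begin{equation}\label{eq:dense}
\inf_j\ E_P\,r_j/L_j=v(P)\quad\text{for all }P\in\mathcal P.
\end{equation}
Let $J=J_n$ grow slowly, as specified in the appendix, and let $\Lambda=L_1\cdots L_J$. Each of the first $J$ rules can be run on a batch of $\Lambda$ units by repeating it with independent randomization and adding the statistics.

\begin{itemize}
\item[Step 1:] Skip a number of initial units drawn uniformly from $\{0,\ldots,\Lambda-1\}$, and divide the rest into consecutive batches of length $\Lambda$. For units outside complete batches, flip coins and record $2V_tY_t$.
\item[Step 2:] In batch $b$, draw a rule $j_b$ from $\{1,\ldots,J\}$ with probabilities
\[
\pi_b(j)\propto\exp\Big(-n^{-1/2}\sum_{a<b}\hat\ell_a(j)\Big),\qquad
\hat\ell_a(j)=\frac{\xi_a^2\,1\{j_a=j\}}{\pi_a(j)}.
\]
Run this rule and record its statistic $\xi_b$.
\item[Step 3:] Let $\hat\tau_n^*$ be the sum of the recorded quantities, divided by $n$.
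\end{itemize}

The error of a rule in a batch is never observed. However, $E[\xi^2\mid z]=r(z)+T(z)^2$, and the last term is the same for all rules. The observed $\xi_b^2$ can therefore serve as the loss.

\section{Practical Implications and Limitations}\label{sec:practice}

When units are dependent, balancing and regression adjustment are no longer substitutes. Condition \eqref{eq:iff} suggests a diagnostic based on outcomes collected before the experiment: predict each outcome from its neighbors on both sides, and examine the autocorrelations of the errors. A nonzero population autocorrelation implies that coin flipping is inefficient, whatever the estimator.

The design in Section~\ref{sec:achieve} shows that the bound is sharp, but we give no rate for its approach to $v(P)$. In practice one would use a short list, such as coin flipping, matched pairs and alternation. Inequality \eqref{eq:oracle} below then bounds the loss relative to the best rule on the list.

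Our results concern mean squared error, and we do not construct confidence intervals. The general bound is a limit of optimization problems, which we have solved explicitly only in the cases above. Finally, we assume that a unit's outcome is unaffected by the treatment of other units. Alternation can be badly biased when this fails.

\begin{thebibliography}{99}
\small
\bibitem[Armstrong(2022)]{armstrong} Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.
\bibitem[Auer et al.(2002)]{auer} Auer, P., N. Cesa-Bianchi, Y. Freund and R. Schapire (2002). The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing} 32.
\bibitem[Bartlett(1978)]{bartlett} Bartlett, M. S. (1978). Nearest neighbour models in the analysis of field experiments. \emph{Journal of the Royal Statistical Society B} 40.
\bibitem[Cytrynbaum(2026)]{cytrynbaum} Cytrynbaum, M. (2026). The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.
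\bibitem[Dai et al.(2023)]{dai} Dai, J., P. Gradu and C. Harshaw (2023). Clip-OGD: an experimental design for adaptive Neyman allocation in sequential experiments. \emph{NeurIPS}.
\bibitem[Elfving(1952)]{elfving} Elfving, G. (1952). Optimum allocation in linear regression theory. \emph{Annals of Mathematical Statistics} 23.
\bibitem[Gill and Levit(1995)]{gill} Gill, R. and B. Levit (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.
\bibitem[Godambe and Joshi(1965)]{godambe} Godambe, V. P. and V. M. Joshi (1965). Admissibility and Bayes estimation in sampling finite populations I. \emph{Annals of Mathematical Statistics} 36.
\bibitem[Hahn(1998)]{hahn} Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica} 66.
\bibitem[Hull(2026)]{hull} Hull, P. (2026). Robust experimental design and estimation with bounded potential outcomes. arXiv:2608.09812.
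\bibitem[Kiefer and Wynn(1984)]{kiefer} Kiefer, J. and H. P. Wynn (1984). Optimum and minimax exact treatment designs for one-dimensional autoregressive error processes. \emph{Annals of Statistics} 12.
\bibitem[Li and Simchi-Levi(2026)]{ls} Li, J. and D. Simchi-Levi (2026). Semiparametric efficiency in sequential experiments: characterization and design via average propensity. arXiv:2606.31190.
\bibitem[Li et al.(2024)]{lsz} Li, J., D. Simchi-Levi and Y. Zhao (2024). Optimal adaptive experimental design for estimating treatment effect. arXiv:2410.05552.
\bibitem[Rozanov(1967)]{rozanov} Rozanov, Yu. A. (1967). \emph{Stationary Random Processes}. Holden-Day.
\bibitem[Student(1938)]{student} Student (1938). Comparison between balanced and random arrangements of field plots. \emph{Biometrika} 29.
\bibitem[Sudijono et al.(2026)]{sudijono} Sudijono, T., E. Dobriban and E. Tchetgen Tchetgen (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.
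\bibitem[Williams(1952)]{williams} Williams, R. M. (1952). Experimental designs for serially correlated observations. \emph{Biometrika} 39.
\bibitem[Wu and Gagnon-Bartsch(2018)]{wu} Wu, E. and J. Gagnon-Bartsch (2018). The LOOP estimator: adjusting for covariates in randomized experiments. \emph{Evaluation Review} 42.
\bibitem[Ziv and Lempel(1978)]{ziv} Ziv, J. and A. Lempel (1978). Compression of individual sequences via variable-rate coding. \emph{IEEE Transactions on Information Theory} 24.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}(i)}\label{app:lower}

Fix $L$ and $\eta>0$, and write $D_L=D_L(P)$.

\paragraph{Step 1: reduction to a finite set of tables.}
Let $M\ge2$ be an integer. Given a table of length $L$, clip each outcome to $[-M,M]$. Then round each coordinate independently to one of the two nearest multiples of $1/M$, with probabilities that preserve its mean. The result lies in the finite set $\mathcal G$ of all grid tables. Let $P^\circ$ be its law under $P$, and let
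\[
P'=(1-M^{-5})P^\circ+M^{-5}\,\mathrm{Uniform}(\mathcal G).
\]
As $M\to\infty$, $P'$ converges weakly to the law of $L$ consecutive units under $P$, and outcome moments up to order four converge as well.

Let $D'$ be the infimum of $E'(\xi'-T)^2$ over designs on $L$ units and bounded statistics $\xi'$ that are unbiased for $T$ on $\mathcal G$. We claim that $\liminf_MD'\ge D_L$.

Given such a design and statistic, and $\gamma\in(0,1)$, define a new rule. With probability $1-\gamma$, run the given design on the rounded observations and report $\xi'/(1-\gamma)$. With probability $\gamma$, flip coins and report $(2/\gamma)\sum_tV_t[Y_t-\operatorname{clip}(Y_t)]$. The first branch contributes the total effect of the clipped table to the mean, and the second contributes the remainder. The rounding probabilities are continuous in $z$, so this is a block rule. Comparing second moments gives
\[
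D_L+E_PT^2\le\frac{D'+E'T^2}{(1-\gamma)(1-M^{-5})}+\frac{a_M}{\gamma},
\]
where $a_M=4E_P\big(\sum_tV_t[Y_t-\operatorname{clip}(Y_t)]\big)^2\to0$. Let $M\to\infty$ and then $\gamma\to0$ to obtain the claim. From now on take $M$ large enough that $D'\ge D_L-\eta$.

\paragraph{Step 2: a least favorable direction.}
Consider all designs on $L$ units with all bounded statistics. Their mean functions on $\mathcal G$ form a linear space $\mathcal B$, since two of them can be added by choosing one at random and doubling its statistic. This space contains $T$. For $\beta\in\mathcal B$, let $\Phi(\beta)$ be the infimum of $E'(\xi-T)^2$ subject to $E[\xi\mid z]-T(z)=\beta(z)$ on $\mathcal G$. Then $\Phi$ is finite, $\Phi(0)=D'$, and randomizing between two procedures shows that $\Phi$ is convex.

Since $\mathcal B$ is finite dimensional, $\Phi$ has a subgradient at zero. Since $P'$ has full support, the subgradient has the form $\beta\mapsto2E'[k\beta]$ for some $k:\mathcal G\to\mathbb R$. Thus every design and bounded statistic satisfy $E'(\xi-T)^2\ge D'+2E'[k(\xi-T)]$, or equivalently
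\[
E'(\xi-T-k)^2\ge D'+E'k^2.
\]
Taking $\xi=E'[T+k\mid\text{data}]$ shows that $E'\var'(T+k\mid\text{data})-\var'k\ge D'$ for every design.

For $u\in[-\delta,\delta]^2$, let $P_u$ have density proportional to $\exp(u_1k+u_2T)$ with respect to $P'$. There are finitely many deterministic designs on $\mathcal G$, and every design is a mixture of them. By continuity in $u$, if $\delta$ is small then
\begin{equation}\label{eq:lf}
E_u\var_u(T+k\mid\text{data})-\var_uk\ge D_L-2\eta
\end{equation}
for all such $u$ and all designs on $L$ units.

\paragraph{Step 3: the bound for $n$ units.}
Let $N=\lfloor n/L\rfloor$. Form a table from $N$ independent blocks $Z_1,\ldots,Z_N$ with law $P_u$, and set the remaining units to zero. Take any design and estimator. Clipping $\hat\tau_n$ to $[-2M,2M]$ can only reduce its loss on these tables, so assume this has been done. Put
\[
\Delta=n\hat\tau_n-\sum_bT(Z_b),\qquad K=\sum_b[k(Z_b)-E_uk].
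\]

Given $U$, the set of tables consistent with a realization of the data is a product across blocks: each block must agree with its own observed entries. The blocks are therefore independent given the data, and each has law $P_u$ conditioned on its observed entries. Also, the assignments in block $b$ form a design on $L$ units, whose randomization device consists of $U$ and the other blocks. Since $\Delta-K$ differs from $-\sum_b(T+k)(Z_b)$ by a function of the data and $u$, \eqref{eq:lf} gives
\[
E_u(\Delta-K)^2\ge\sum_bE_u\var_u\big((T+k)(Z_b)\mid\text{data}\big)\ge N(D_L-2\eta)+E_uK^2.
\]
Now $K$ is the score for $u_1$, so $E_u[\Delta K]=\partial_1E_u\Delta$. Expanding the square yields
\[
E_u\Delta^2\ge N(D_L-2\eta)+2\,\partial_1E_u\Delta.
\]

Give $u$ the prior density $\lambda(u)=\delta^{-2}\prod_{i=1}^2\cos^2(\pi u_i/2\delta)$, and let $R=\int E_u\Delta^2\,\lambda\,du$. Integration by parts and the Cauchy--Schwarz inequality give
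\begin{equation}\label{eq:parts}
\Big|\int(\partial_iE_u\Delta)\,\lambda\,du\Big|=\Big|\int(E_u\Delta)\,\partial_i\lambda\,du\Big|\le\frac{\pi}{\delta}\sqrt R,\qquad i=1,2.
\end{equation}
Hence $R+2\pi\sqrt R/\delta\ge N(D_L-2\eta)$. Since $D_L/L\ge v(P)$, it follows that
\begin{equation}\label{eq:bayes}
\liminf_{n\to\infty}R/n\ge v(P)-2\eta.
\end{equation}

\paragraph{Step 4: passing to fixed tables.}
Fix a weak neighborhood of $P$, determined by finitely many bounded continuous functions of $\ell$ consecutive units. At most a fraction $\ell/L+o(1)$ of the windows of length $\ell$ fail to lie within one block. Choose $L$ large, then $M$ large, then $\delta$ small. For large $n$ and all $u$, the expected empirical averages of these functions are then as close as we wish to their values under $P$, and $E_um_4\le B:=1+E_P[Y_0(0)^4+Y_0(1)^4]$.

Changing one block changes each of these averages, and $m_4$, by $O(1/n)$. By the bounded differences inequality, the table has pattern frequencies in the neighborhood and $m_4\le B+1$, except with probability exponentially small in $n$, uniformly in $u$. Since $|\Delta|\le4Mn$, the exceptional tables contribute $o(1)$ to $R$. By \eqref{eq:bayes}, for all large $n$ some table in the neighborhood has $m_4\le B+1$ and $nE[(\hat\tau_n-\tau)^2\mid z]\ge v(P)-3\eta$. Shrinking $\eta$ and the neighborhood slowly with $n$ proves the result.

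For blind designs or coin flipping, restrict all designs in the proof to that class. Each class is closed under the constructions in Steps 1 and 2, and induces a design of the same class on each block in Step 3. \qed

\subsection{Proof of Theorem \ref{thm:main}(ii)}

By property (b), there is a constant $K_J$ such that the fourth power of the batch statistic of each rule $j\le J$ is at most $(K_J/J)\sum_t[1+y_t(0)^4+y_t(1)^4]$, with the sum taken over the batch. Choose $J_n\to\infty$ so that $J_n$, $\Lambda$ and $K_{J_n}$ are at most $n^{1/4}$ for large $n$. For the finitely many remaining $n$, flip coins throughout.

Fix a table and the offset in Step 1. Write $z_b$ for batch $b$ and $T_b=T(z_b)$. The errors $\xi_b-T_b$, together with the errors of the units outside batches, are martingale differences. So $\hat\tau_n^*$ is unbiased and the squared errors add in expectation. There are at most $2\Lambda$ units outside batches. They contribute the sum of their values of $[y_t(0)+y_t(1)]^2$, which is at most $4(\Lambda nm_4)^{1/2}$.

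The exponential weights inequality, which follows from $e^{-x}\le1-x+x^2/2$ for $x\ge0$, states that for nonnegative losses and each $j\le J$,
\[
\sum_b\sum_{i}\pi_b(i)\hat\ell_b(i)-\sum_b\hat\ell_b(j)\le\sqrt n\log J+\frac1{2\sqrt n}\sum_b\sum_i\pi_b(i)\hat\ell_b(i)^2.
\]
The first sum is $\sum_b\xi_b^2$. The expectation of $\hat\ell_b(j)$ is $T_b^2+r_j^\Lambda(z_b)$, where $r_j^\Lambda$ is the sum of $r_j$ over the sub-blocks of the batch. The last double sum has expectation at most $K_Jn(1+m_4)$. Therefore
\[
\sum_bE(\xi_b-T_b)^2\le\sum_br_j^\Lambda(z_b)+\sqrt n\log J+\tfrac12K_J\sqrt n\,(1+m_4).
\]

Now average over the offset. Each window of length $L_j$ is a sub-block with probability at most $1/L_j$, and $r_j\ge0$. Averaging also over $Q_n$ gives, for an absolute constant $C$, all large $n$ and all $j\le J_n$,
\begin{equation}\label{eq:oracle}
nE_{Q_n}(\hat\tau_n^*-\tau)^2\le\frac{E_{\bar Q_n}r_j}{L_j}+Cn^{-1/4}(1+E_{Q_n}m_4).
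\end{equation}
Each $r_j$ is continuous with at most quadratic growth, and fourth moments are bounded. Hence $E_{\bar Q_n}r_j\to E_Pr_j$, and the result follows from \eqref{eq:dense}.

For $\vc$, list only rules that flip coins. The resulting design is then itself coin flipping. \qed

\subsection{Proof of Corollary \ref{cor:pop}}

Since $\hat\tau_n^*$ is unbiased given the table, its risk for $E_{Q_n}\tau$ is $E_{Q_n}(\hat\tau_n^*-\tau)^2+\var_{Q_n}\tau$. This proves the upper bound.

For the lower bound, use the construction in Appendix~\ref{app:lower}, with $L$, $M$ and $\delta$ chosen so that also $|L^{-1}\var_uT-\Omega|\le\eta$ for all $u$. Since $\sum_b[T(Z_b)-E_uT]$ is the score for $u_2$,
\[
n^2E_u(\hat\tau_n-E_u\tau)^2=E_u\Delta^2+N\var_uT+2\,\partial_2E_u\Delta.
\]
By \eqref{eq:parts}, the integral of the right side against $\lambda$ is at least $R-2\pi\sqrt R/\delta+NL(\Omega-\eta)$. By \eqref{eq:bayes}, for large $n$ this is at least $n[v(P)+\Omega-4\eta]$. Let $Q_n$ be the law of the table at a value of $u$ whose risk is at least the average. Shrinking $\eta$ and the neighborhood slowly with $n$ gives the required sequence. \qed

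\subsection{Proof of Theorem \ref{thm:iid}}

Let $\mu_w(x)$ be the conditional means. Take $L=1$, treat with probability $e(x)$, and use
\[
\xi=m_1(x)-m_0(x)+\frac{W[Y-m_1(x)]}{e(x)}-\frac{(1-W)[Y-m_0(x)]}{1-e(x)},
\]
where $m_0$, $m_1$ and $e$ are continuous and $\gamma\le e\le1-\gamma$. Let $m_w$ approach $\mu_w$ in $L^2$. Let $e$ approach $\gamma+(1-2\gamma)\sigma_1/(\sigma_0+\sigma_1)$ in probability, reading $0/0$ as $1/2$. Then let $\gamma\to0$. In the limit $E\xi^2$ is at most $E(\mu_1-\mu_0)^2+E(\sigma_0+\sigma_1)^2$. Subtracting $ET^2$ shows that $D_1$ is at most the stated value.

Conversely, take any block rule and condition on $X$ throughout. Write $\mu_{tw}$ and $\sigma_{tw}$ for the conditional moments of unit $t$, and $a_t=\sigma_{t0}+\sigma_{t1}$. Unbiasedness gives $E(\xi-T)^2=\var\xi-\sum_t\var(Y_t(1)-Y_t(0))$, so it suffices to show that $\var\xi\ge\sum_ta_t^2$.

The law of the data is unchanged if $Y_t(0)$ and $Y_t(1)$ are made independent, so assume that they are. The least favorable score of \citet{armstrong} corresponds to
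\[
h=\sum_ta_t\Big[\frac{Y_t(1)-\mu_{t1}}{\sigma_{t1}}-\frac{Y_t(0)-\mu_{t0}}{\sigma_{t0}}\Big],
\]
where terms with a zero denominator are dropped. The variable $H=E[h\mid\text{data}]$ keeps only the terms for observed outcomes. These are martingale differences, so $EH=0$ and $EH^2\le\sum_ta_t^2$. Also $E\xi H=E\xi h=ETh=\sum_ta_t^2$. The Cauchy--Schwarz inequality completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:info}}

Fix all entries of the table other than the two outcomes of unit $t$. The assignment $W_t$ does not depend on these outcomes. Hence $E[\xi W_t\mid z]$ depends on them only through $y_t(1)$, and $E[\xi(1-W_t)\mid z]$ only through $y_t(0)$. By unbiasedness at every table, the sum of these two functions is $y_t(1)-y_t(0)$ plus a constant. So the first is $y_t(1)$ plus a constant and the second is $-y_t(0)$ plus a constant. Subtracting shows that $E[\xi V_t\mid z]-y_t(1)-y_t(0)$ does not depend on the outcomes of unit $t$.

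Under Assumption~\ref{ass:effect}, $T$ is a function of $X$. It follows that $E[(\xi-T)V_t\mid z]-2\varepsilon_t$ is $\mathcal H_t$-measurable, and so $E[(\xi-T)V_tg_t]=2E\varepsilon_tg_t$. Sum over $t$ and apply the Cauchy--Schwarz inequality. \qed

\subsection{Proof of Theorem \ref{thm:iff}}

If $\kappa=0$, the upper bound in (i) implies all the claims. Otherwise $E\varepsilon_ts_t=\kappa$, and Lemma~\ref{lem:info} gives
\begin{equation}\label{eq:s}
E(\xi-T)^2\ge\frac{4L^2\kappa^2}{E(\sum_tV_ts_t)^2}.
\end{equation}

\paragraph{Part (i).}
Under coin flipping the denominator in \eqref{eq:s} is $L\kappa$, so $\vc\ge4\kappa$.

For the reverse inequality, put $\tilde Y_t=Y_t-c(x_t)W_t$. Let $\phi$ be a bounded continuous function of the covariates within distance $\ell$ of a unit and the outcomes of the \emph{other} units within that distance. Let $\phi_t$ be its value at unit $t$, computed from $\tilde Y$, with $\phi_t=0$ within distance $\ell$ of the ends of the block. Under coin flipping $V_t$ is independent of $\phi_t$ given the table, so
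\[
\xi=\sum_tc(x_t)+2\sum_tV_t(\tilde Y_t-\phi_t)
\]
defines a block rule. Under $P$ we have $\tilde Y_t=\varepsilon_t$. Writing $\tilde s_t=\varepsilon_t-\phi_t$, the error is $2\sum_tV_t\tilde s_t$, with variance $4L\tilde\kappa+O(1)$, where $\tilde\kappa=E\tilde s_t^2$ for an interior unit. By martingale convergence and the density of bounded continuous functions in $L^2$, $\phi$ can be chosen so that $\tilde s_t$ is arbitrarily close to $s_t$ in $L^2$. Thus $\vc\le4\kappa$.

\paragraph{Part (ii).}
For $t<t'$, the product $V_tV_{t'}$ is a function of $U$, $X$ and $\{\varepsilon_i:i<t'\}$. If \eqref{eq:iff} holds, all cross terms in the denominator of \eqref{eq:s} vanish for every design, and $v\ge4\kappa$.

Suppose \eqref{eq:iff} fails for some $j$. Then there is a continuous function $g$ of finitely many covariates and finitely many $\varepsilon_i$ with $i<j$, such that $|g|\le1$ and $\beta:=E[s_0s_jg]>0$. Choose an interval of $A$ integers containing $0$, $j$ and the indices used by $g$. Divide a long block into translates of this interval, called cycles, and index positions relative to the cycle.

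Randomize independently across cycles. Within each, flip fair coins except at position $j$, where
\[
\Pr(V_j=\pm1\mid\text{past})=\tfrac12(1\pm\gamma V_0g),\qquad 0<\gamma\le\tfrac12,
\]
with $g$ computed from $\tilde Y$. Given the table, the assignments of a cycle have likelihood ratio $\mathcal L=1+\gamma V_0V_jg$ with respect to coin flipping. Let each cycle contribute
\[
\sum_tc(x_t)+\frac{2}{\mathcal L}\sum_tV_t(\tilde Y_t-\phi_t)
\]
to $\xi$, where the sums run over the cycle. Condition on the table and on the assignments of the other cycles. Division by $\mathcal L$ then turns the expectation of the second term into an expectation under coin flipping. So this is a block rule, as in part (i).

Under $P$, the error of a cycle is $2\sum_tV_t\tilde s_t/\mathcal L$. Given the table, these errors are independent with mean zero. Since $1/(1+x)\le1-x+2x^2$ for $|x|\le1/2$, an interior cycle has mean squared error
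\[
4E_{\mathrm{coin}}\Big[\frac{(\sum_tV_t\tilde s_t)^2}{1+\gamma V_0V_jg}\Big]
\le4\big(A\tilde\kappa-2\gamma E[\tilde s_0\tilde s_jg]+2\gamma^2A\tilde\kappa\big).
\]
Let $L\to\infty$ and then let $\tilde s_t\to s_t$ in $L^2$. This gives $v\le4\kappa-8\gamma\beta/A+8\gamma^2\kappa$, which is less than $4\kappa$ for small $\gamma$.

\paragraph{Part (iii).}
If $t'>t+m$, then $V_tV_{t'}s_t$ is measurable with respect to $U$ and $\mathcal H_{t'}$, so it is orthogonal to $s_{t'}$. The terms $V_ts_t$ are therefore orthogonal within each residue class modulo $m+1$. Applying the Cauchy--Schwarz inequality across the classes gives $E(\sum_tV_ts_t)^2\le(m+1)L\kappa$. Now use \eqref{eq:s}. \qed

\subsection{Proof of Theorem \ref{thm:gauss}}

Kolmogorov's interpolation formula \citep{rozanov} states that $\kappa=(\int d\omega/2\pi f)^{-1}$ and that $s$ has spectral density $\kappa^2/f$. The formula for $\vc$ follows from Theorem~\ref{thm:iff}(i). If $f$ is not constant, then $Es_0s_j\ne0$ for some $j\ge1$, and Theorem~\ref{thm:iff}(ii) gives $v<\vc$. Let $I=\sup_{\nu\in\mathcal N}\int d\nu/f$.

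\paragraph{Lower bound.}
Let $t<t'$. By normality, $s_{t'}$ is independent of $U$ and $\mathcal H_{t'}$, and $s_t$ is the sum of $(Es_ts_{t'}/\kappa)s_{t'}$ and an $\mathcal H_{t'}$-measurable variable. Hence $E[V_tV_{t'}s_ts_{t'}]=E[V_tV_{t'}]\,E[s_ts_{t'}]$ for every design, and
\[
E\Big(\sum_tV_ts_t\Big)^2=\kappa^2E\int\Big|\sum_tV_te^{it\omega}\Big|^2\frac{d\omega}{2\pi f(\omega)}.
\]
For a fixed sign vector, the measure $|\sum_tV_te^{it\omega}|^2d\omega/(2\pi L)$ belongs to $\mathcal N$. To see this, concatenate copies of the vector multiplied by independent fair signs, and shift uniformly. The display is thus at most $L\kappa^2I$, and \eqref{eq:s} gives $v\ge4/I$.

\paragraph{Upper bound.}
Take a stationary sign process $V$ with spectral measure $\nu$, and multiply it by an independent fair sign so that $EV_t=0$. Let $a(\omega)=\sum_ja_je^{ij\omega}$ be a positive, even trigonometric polynomial, and put $G_t=\sum_ja_jV_{t-j}$. Assign treatment by $V_1,\ldots,V_L$ and use
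\[
\xi=Lc+\frac{2}{\int a\,d\nu}\sum_{t=1}^LG_t(Y_t-cW_t-E\varepsilon_0).
\]
Since $EG_t=0$ and $EG_tV_t=\int a\,d\nu$, this is a blind block rule. Under $P$,
\[
\frac{E(\xi-T)^2}{L}=\frac{4\int a^2f_L\,d\nu}{(\int a\,d\nu)^2},
\]
where $f_L$ is the $L$th Fej\'er mean of $f$ and converges to $f$ uniformly. Let $L\to\infty$, let $a\to1/f$ uniformly, and optimize over $\nu$. This gives $\vb\le4/I$.

\paragraph{Comparison with the minimum.}
Clearly $I\le1/\min f$. Let $f$ attain its minimum at $\omega_0$, and take $V_t=\operatorname{sign}\cos(\omega_0t+\Theta)$ with $\Theta$ uniform on the circle. If $\omega_0\in\{0,\pi\}$, then $\nu$ is a point mass at $\omega_0$ and $I=1/\min f$. Otherwise, $E[V_te^{-i(\omega_0t+\Theta)}]=2/\pi$ implies
\[
\nu(\{\omega_0\})=\lim_{L\to\infty}E\Big|\frac1L\sum_{t=1}^LV_te^{-i\omega_0t}\Big|^2\ge\frac4{\pi^2}.
\]
The same holds at $-\omega_0$, so $I\ge8/(\pi^2\min f)$. \qed

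\subsection{Proof of Proposition \ref{prop:feedback}}

Build $P$ from iid cycles of $2m$ units with a uniform phase, and let the covariate record the position in the cycle. In each cycle, draw a vector $A$ of $m$ independent fair signs. The first $m$ outcomes are $A/\sqrt m$. Given $A$, the last $m$ outcomes form a vector $e\sim N(0,\Sigma_A)$, where
\[
\Sigma_A=I_m-\Big(1-\frac1m\Big)\frac{AA'}{m},\qquad \Sigma_A^{-1}=I_m+(m-1)\frac{AA'}{m}.
\]

Consider the following rule. Flip coins in the first half of each complete cycle, and read off $A$. In the second half, assign the signs $SA$, where $S$ is a fresh fair sign. Flip coins in incomplete cycles, and use $\xi=2\sum_tV_tY_t$. Off the support of $P$, read the phase and $A$ at random, with probabilities that are continuous in the observations. At every table each $V_t$ is a fair sign, so this is a block rule. Under $P$, the first half of a cycle contributes variance $4$, and the second contributes $4A'\Sigma_AA=4$. Hence $v\le8/(2m)$.

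For blind rules, apply Lemma~\ref{lem:info}. Let $g$ equal $\Sigma_A^{-1}e$ on the second half of each complete cycle, and zero elsewhere. On these second halves $E[g_t\mid\mathcal H_t]=0$ and $E[\varepsilon_tg_t\mid X]=1$. The assignments are independent of the outcomes given $X$, and $E\Sigma_A^{-1}=(2-1/m)I_m$. Each complete cycle therefore contributes $2m-1$ to $E(\sum_tV_tg_t)^2$ and $m$ to $\sum_tE\varepsilon_tg_t$. There are $L/(2m)+O(1)$ complete cycles, so
\[
\vb\ge\frac{4m^2}{2m(2m-1)}\ge1.\qed
\]

\end{document}
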